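# A Short Proof of the Regret Bound for Budget-Constrained Federated Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Zheng, Zheng and Wu state that their algorithm FedUCBwK has regret $O(d\sqrt{DMT}\log(MT)(\mathrm{OPT}/B+1))$ for federated linear bandits with a knapsack constraint. Their argument imports five lemmas, the deepest of which rests on a self-normalized inequality for vector martingales. This paper derives the bound from two elementary facts, a scalar exponential inequality and a telescoping sum, and proves both. The same two facts validate the algorithm's confidence radius and control its regret, so no vector concentration inequality is needed. The proof has explicit constants and covers every budget margin, including zero. We also state the conventions that the original theorem needs, with counterexamples showing why it needs them.**

***Index Terms*—federated bandits, bandits with knapsacks, regret analysis**

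## I. Introduction

In mobile advertising and crowdsourcing, many devices learn from their own feedback while spending one budget. Xu *et al.* [1] model this as Federated Bandits with Knapsacks (FBwK). Their algorithm, FedUCBwK, samples arms from an optimistic linear program (LP). It re-solves the LP only when some client's Gram determinant has grown by a factor $D$. Their main result [1, Theorem 1] bounds its regret. A proof has to meet three challenges.

The first challenge is estimation from adaptively collected data. The algorithm uses the confidence radius of [2], which is normally justified by a Gaussian mixture of supermartingales. A cruder concentration bound would not justify this radius.

The second challenge is delay. Each client tests only its own determinant, whereas the policy depends on the pooled Gram matrix.

The third challenge is the budget. Optimistic cost estimates cause overspending, which can end the run early.

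Our treatment of these challenges is as follows.

- We obtain the algorithm's radius from a one-step inequality. Its two increments are controlled by the two facts that the rest of the proof needs anyway.
- We turn each local test into a matrix inequality and add these inequalities. This also repairs a step in [1].
- We account for reward and cost at the stopping time. This needs neither LP duality nor a proof that the budget lasts.

Read literally, the statement in [1] is false in some regimes. For example, it omits the cost of initialization. Sections III and V fix its meaning, and Section VII justifies these choices. The separate theorems of [1] on communication and computation are not treated here.

## II. Related Work

The shortest complete route to the theorem that we know of combines the rarely switching analysis of Abbasi-Yadkori *et al.* [2] with the optimistic LP of Agrawal and Devanur [3]. The argument in [1] follows this route.

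**Confidence Sets** Recursions for the squared least-squares error, and the log-determinant sum in Lemma 4, go back to Lai and Wei [4]. Dani *et al.* [5] combine such a recursion with Freedman's inequality and an induction, and obtain a larger radius than [2]. Absorbing the noise in a negative square is the mechanism of online-to-confidence-set conversions [6]. Chen *et al.* [7] likewise derive self-normalized bounds from online regression and a scalar supermartingale, and Ziemann [8] gives a PAC-Bayes derivation. Our Lemma 1 is a known statement [2], proved in the tradition of [4]–[7]. The point used here is that, for bounded noise, keeping the negative square gives the radius of [2] with no loss.

**Distributed and Federated Bandits** Listing the pulls of all clients in one sequence is a device of Wang *et al.* [9]. He *et al.* [10] convert local determinant tests into comparisons of Gram matrices for a different protocol. The eigenvalue step in our Lemma 2 is the short proof of [2, Lemma 12] recorded by Zhou [11].

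**Bandits with Knapsacks** The model, its idle action and its LP benchmark are due to Badanidiyuru *et al.* [12]. The budget margin comes from [3]. Splitting the analysis according to why the run stopped is familiar from primal-dual methods [12], [13].

## III. Preliminaries

There are $M$ clients, $K$ arms, $T$ rounds and a budget $B>0$. Put $N=MT\ge2$. The pull of client $m$ in round $t$ has index $i=(t-1)M+m$. Its arm is $a_i$ and its context is $x_i=x(a_i)\in\mathbb R^d$. We write $\|x\|_A^2=x^\top Ax$, and $\preceq$ denotes the positive semidefinite order.

**Linear Structure of Rewards and Costs** Arm $a$ has mean reward $\mu(a)=\langle\theta,x(a)\rangle$ and mean cost $\nu(a)=\langle\beta,x(a)\rangle$. We use the usual normalization $\|\theta\|,\|\beta\|,\|x(a)\|\le1$. Pull $i$ returns
$$r_i=\mu(a_i)+\eta_i^r,\qquad c_i=\nu(a_i)+\eta_i^c .$$
As in [1], each noise term lies in $[-1,1]$. It has mean zero given $a_i$ and all earlier pulls and observations.

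**Idle Action** A client may choose action $0$, whose context, reward and cost are zero. This standard convention is what justifies the scaling step in [1, Eq. (15)]. Let $\Delta$ be the set of distributions on $\{0,\dots,K\}$.

**Regret** The run stops after the first round in which the total cost reaches $B$, or after round $T$. Let $n$ be the number of pulls made. Indices $n<i\le N$ are filled with idle pulls. Let Rew be the sum of the $\mu(a_i)$, where we conservatively discard a round that exhausts the budget. Then $\mathrm{Regret}(T)=\mathrm{OPT}-\mathrm{Rew}$.

## IV. OPT for FBwK

Let $\mathrm{OPT}\in[0,N]$ be the optimal expected reward over policies that know the model and spend at most $B$. The expected pull frequencies $p\in\Delta$ of such a policy satisfy $p\cdot\nu\le B/N$, and its expected reward is $Np\cdot\mu$. Hence
$$\mathrm{OPT}\le N\max\{p\cdot\mu:\ p\in\Delta,\ p\cdot\nu\le B/N\}.$$
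For $\epsilon\in[0,1]$, mix a maximizer with the idle action, giving the latter weight $\epsilon$. The resulting distribution $p^*$ satisfies
$$p^*\cdot\mu\ge v:=(1-\epsilon)\frac{\mathrm{OPT}}N,\qquad p^*\cdot\nu\le b:=(1-\epsilon)\frac BN. \tag{1}$$
The proof uses only (1) and $0\le\mathrm{OPT}\le N$. It therefore also applies to the LP benchmark, called OPT-FED in [1].

## V. Design of FedUCBwK

The parameters are a threshold $D\ge1$, a margin $\epsilon\in[0,1]$, a regularizer $\lambda>0$ and a confidence level $\delta\in(0,1/4]$. Define
$$V_i=\lambda I+\sum_{j\le i}x_jx_j^\top,\qquad \hat\theta_i=V_i^{-1}\sum_{j\le i}r_jx_j,\qquad \hat\beta_i=V_i^{-1}\sum_{j\le i}c_jx_j .$$
The radius of [1, Eq. (10)] is
$$\ell_i=\sqrt{\log\det(V_i/\lambda)+2\log(1/\delta)}+\sqrt\lambda .$$
Let $G_{t,m}$ be $\lambda_0I$ plus the Gram matrix of client $m$'s first $t$ pulls. Any $\lambda_0\in(0,\lambda/M]$ is allowed. So is the choice $\lambda_0=0$ of [1], provided the contexts span $\mathbb R^d$.

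1. In rounds $1,\dots,K$, every client pulls every arm once. All clients then synchronize.
2. If the last synchronization followed round $s$, the next follows the first round $t>s$ in which some client has $\det G_{t,m}>D\det G_{s,m}$.
3. For a pull $i$ between these synchronizations, put $k=Ms$ and
$$w_i(a)=\ell_k\|x(a)\|_{V_k^{-1}},\quad U_i(a)=\langle\hat\theta_k,x(a)\rangle+w_i(a),\quad L_i(a)=\langle\hat\beta_k,x(a)\rangle-w_i(a).$$
The client draws $a_i$, with fresh randomness, from
$$p_i\in\arg\max\{p\cdot U_i:\ p\in\Delta,\ p\cdot L_i\le b\}. \tag{2}$$

The LP changes only at synchronizations, and the idle action makes it feasible.

The description and the analysis in [1] disagree in two places, and we follow the analysis. First, the server uses the regularized Gram matrix. For unit contexts, this is Algorithm 2 of [1] with the term $\lambda I$ from its analysis. Second, the confidence bounds are taken arm by arm, as Property (1) of [1] requires.

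## VI. Theoretical Analysis

### A. Regret Analysis

Put
$$\ell=\sqrt{d\log(1+N/\lambda)+2\log(1/\delta)}+\sqrt\lambda,\qquad \Gamma=10\,\ell^2\sqrt{DN}+3MK .$$

**Theorem 1.** *With probability at least $1-4\delta$, FedUCBwK satisfies*
$$\mathrm{Regret}(T)\le\Gamma+\max\{\epsilon,\ \Gamma/B\}\,\mathrm{OPT}. \tag{3}$$
*In particular, let $\rho=d\sqrt{DMT}\log(MT)$, $\epsilon=\rho/B\le1$ and $\delta=\epsilon/4$, with $\lambda$ constant. If $MK=O(\rho)$ and $B\le N^{O(1)}$, then with probability at least $1-\epsilon$,*
$$\mathrm{Regret}(T)=O\!\left(d\sqrt{DMT}\log(MT)\Big(\frac{\mathrm{OPT}}B+1\Big)\right). \tag{4}$$

Statement (4) is Theorem 1 of [1], with the same margin and failure probability. Neither side condition can be dropped (Examples 1 and 2). The second covers every budget that can be exhausted, since the total cost is at most $2N$.

Write $h_i=\|x_i\|^2_{V_i^{-1}}$. Our only tools are Lemmas 3 and 4, proved in the Appendix. Lemma 4 gives $\sum_ih_i\le\ell^2$ and $\ell_i\le\ell$. Also $\ell\ge1$.

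**Lemma 1.** *With probability at least $1-2\delta$, for all $k\le N$,*
$$\|\hat\theta_k-\theta\|_{V_k}\le\ell_k\quad\text{and}\quad\|\hat\beta_k-\beta\|_{V_k}\le\ell_k .$$

*Proof.* Let
$$S_i=V_i(\hat\theta_i-\theta)=-\lambda\theta+\sum_{j\le i}\eta_j^rx_j,\qquad q_i=\|S_i\|^2_{V_i^{-1}}=\|\hat\theta_i-\theta\|_{V_i}^2 .$$
Put $u=V_i^{-1}S_{i-1}$ and $z_i=\langle u,x_i\rangle$. Both are determined by $a_i$ and the past. Since $u^\top V_{i-1}u=\langle u,S_{i-1}\rangle-z_i^2$, expanding two squares gives
$$q_i=\|S_{i-1}+\eta_i^rx_i\|^2_{V_i^{-1}}=\langle u,S_{i-1}\rangle+2z_i\eta_i^r+(\eta_i^r)^2h_i,$$
$$0\le\|S_{i-1}-V_{i-1}u\|^2_{V_{i-1}^{-1}}=q_{i-1}-\langle u,S_{i-1}\rangle-z_i^2 .$$
Adding these and using $|\eta_i^r|\le1$, we get
$$q_i\le q_{i-1}+(2z_i\eta_i^r-z_i^2)+h_i. \tag{5}$$
Sum (5), starting from $q_0\le\lambda$. By Lemmas 3 and 4, with probability at least $1-\delta$, for all $k$,
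$$q_k\le\lambda+2\log(1/\delta)+\log\det(V_k/\lambda)\le\ell_k^2 .$$
The same argument applies to $\beta$. ∎

**Lemma 2.** *For $MK<i\le n$, we have $w_i(a)\le\ell$ for all $a$, and $w_i(a_i)\le\ell\sqrt{(D+1)h_i}$.*

*Proof.* Let pull $i$ belong to round $t$, let the preceding synchronization follow round $s$, and put $k=Ms$. Initialization gives $x(a)x(a)^\top\preceq G_{s,m}\preceq V_k$ for all $a$ and $m$. Thus $\|x(a)\|_{V_k^{-1}}\le1$, which proves the first claim.

The eigenvalues of $G_{s,m}^{-1/2}G_{t-1,m}G_{s,m}^{-1/2}$ are at least $1$. Their product is at most $D$, because no test has fired since round $s$. Hence each is at most $D$, so $G_{t-1,m}\preceq DG_{s,m}$. The pull in round $t$ adds at most $G_{s,m}$, so $G_{t,m}-G_{s,m}\preceq DG_{s,m}$. Summing over clients gives
$$V_i-V_k\preceq D\sum_mG_{s,m}\preceq DV_k .$$
Therefore $V_k^{-1}\preceq(D+1)V_i^{-1}$, which proves the second claim. ∎

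*Proof of Theorem 1.* Let $J=\{i:MK<i\le n\}$. By Lemma 2 and Cauchy–Schwarz,
$$2\sum_{i\in J}w_i(a_i)\le2\ell\sqrt{(D+1)N\textstyle\sum_ih_i}\le3\ell^2\sqrt{DN}. \tag{6}$$

For $i\in J$, put $f_i=\mu+2w_i$ and $g_i=\nu-2w_i$, and define
$$\xi_i=p_i\cdot f_i-f_i(a_i),\qquad \zeta_i=g_i(a_i)-p_i\cdot g_i+\eta_i^c .$$
Set $\xi_i=\zeta_i=0$ for $i\notin J$. Earlier rounds determine $p_i$, $w_i$ and whether $i\in J$. So both sequences are martingale differences, bounded in absolute value by $3+4\ell\le7\ell$. Apply Lemma 3 to $\xi_i/(7\ell)$ and to $\zeta_i/(7\ell)$, with constant weight $\ell/\sqrt N$. Since $2\log(1/\delta)\le\ell^2$, with probability at least $1-2\delta$,
$$\sum_i\xi_i\le7\ell^2\sqrt N,\qquad\sum_i\zeta_i\le7\ell^2\sqrt N. \tag{7}$$

Assume (7) and the event of Lemma 1. By Cauchy–Schwarz, $\mu\le U_i\le f_i$ and $g_i\le L_i\le\nu$ on every arm. Thus the distribution $p^*$ of (1) is feasible in (2), and
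$$p_i\cdot f_i\ge p_i\cdot U_i\ge p^*\cdot U_i\ge v,\qquad p_i\cdot g_i\le p_i\cdot L_i\le b .$$
For $i\in J$, this gives
$$\mu(a_i)\ge v-\xi_i-2w_i(a_i),\qquad c_i\le b+\zeta_i+2w_i(a_i).$$
Each initial pull satisfies $\mu(a_i)\ge v-2$ and $c_i\le b+2$, and discarding the last round loses at most $M$. Summing and using (6) and (7),
$$\mathrm{Rew}\ge nv-\Gamma,\qquad\sum_{i\le n}c_i\le nb+\Gamma. \tag{8}$$

If $n=N$, then $nv=(1-\epsilon)\mathrm{OPT}$. Otherwise the budget was reached, so $nb\ge B-\Gamma$ and
$$nv=nb\,\frac{\mathrm{OPT}}B\ge\Big(1-\frac\Gamma B\Big)\mathrm{OPT}.$$
Either case gives (3). Under the hypotheses of (4), $\log(1/\delta)=O(\log N)$. Hence $\ell^2=O(d\log N)$ and $\Gamma=O(\rho)$, which gives (4). ∎

By (8), on the same event, the budget is never reached if $\epsilon B>\Gamma$.

### B. Comparison with the Earlier Proof

| Ingredient in [1] | In this paper |
|---|---|
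| Vector self-normalized inequality, proved in [2] by Gaussian mixtures | Replaced by (5) |
| Azuma–Hoeffding, as a second concentration tool | Lemma 3 serves both purposes |
| Truncated elliptical potential lemma | One telescoping sum, shared by (5) and (6) |
| Determinant-ratio lemma for pooled matrices | A sum of local matrix inequalities |
| LP duality across clients | Not needed |
| Proof that the budget survives | Not needed |

The first replacement uses bounded noise, which [1] assumes. The inequality of [2] also covers unbounded sub-Gaussian noise.

The fourth replacement closes a gap. The proof in [1] infers from the local tests that the pooled determinant grows by at most $D$. However, if two local matrices grow from $I_2$ to $\mathrm{diag}(3,1)$ and $\mathrm{diag}(1,3)$, both local ratios are $3$ and the pooled ratio is $4$.

## VII. Counterexamples to the Literal Statement

These examples are not used in the proof. Throughout, $\lambda=1$, $\lambda_0=0$, $D=2$, $\epsilon=\rho/B$, $\delta=\epsilon/4$, and $T$ is large. Noise is zero unless specified, and sign noise means independent uniform $\pm1$ variables.

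**Example 1 (Initialization).** Take $d=1$, $\theta=1$, $\beta=0$, $B=N$ and $2\le K\le T$. Let $x(1)=1$ and $x(a)=-1$ for $a\ge2$. Then $\mathrm{OPT}=B$, and initialization alone loses $2M(K-1)\ge MK$. So (4) forces $MK=O(\rho)$.

**Example 2 (Unbounded budget).** Take $M=K=d=1$, $x(1)=1$ and $\beta=0$. Compare $\theta=-1/2$ without noise against $\theta=1/2$ with sign noise on rewards. In both instances, with probability at least $2^{-T}$, the arm would return $-1/2$ in every round. On such observations, any number of pulls incurs regret at least $T/4$ in one of the two instances. So every algorithm fails with probability at least $2^{-T-1}$ in one of them, whereas $\epsilon\to0$ as $B\to\infty$.

**Example 3 (No idle action).** Take $M=K=d=1$, $x(1)=1$, $\beta=1/2$ and $B=T/2$. Then $b=1/2-\sqrt{2/T}\log T$. Synchronizations follow rounds $1,3,7,\dots$, so one falls in $[T/3,T)$. There the lower confidence bound on the cost is $1/2-O(\sqrt{\log T/T})>b$. Without the idle action, the LP is infeasible.

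**Example 4 (Normalized aggregation).** Take $M=K=d=1$, $x(1)=1/\log T$, $\theta=1$, $\beta=0$, $B=T$ and sign noise on rewards. Algorithm 2 of [1] normalizes the contexts. With probability $1/2$, its first estimate of $\theta$ is therefore $-\Theta(\log T)$, while its radius is $O(\sqrt{\log T})$. The client then idles forever, and the regret is $(T-1)/\log T$.

**Example 5 (One optimistic vector for all arms).** Read literally, [1, Eq. (11)] scores all arms by one vector $\tilde\theta$, namely the point of the ellipsoid that maximizes the largest score. Take $d=K=3$, the standard basis as contexts, $M=T$ even, $B=N/2$ and
$$\theta=\big(\tfrac12+M^{-1/4},\ \tfrac12,\ \tfrac12+M^{-1/2}\big),\qquad\beta=(1,0,0).$$
Put sign noise on the reward of arm 3 only. After initialization, all widths are $O(\omega)$, where $\omega=\sqrt{\log M/M}$. By the central limit theorem, with probability bounded away from zero, the initial estimate for arm 3 is at most $\frac12-M^{-1/2}$.

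On this event, and until arm 3 is pulled again, $\tilde\theta$ raises only the first coordinate of the estimate. So $\tilde\theta_2-\tilde\theta_3\ge\frac12M^{-1/2}$ and $\tilde\theta_1-\tilde\theta_2=O(M^{-1/4})$. Every vector in the cost ellipsoid is within $O(\omega)$ of $\beta$.

Suppose an LP solution gives arm 3 positive mass, and move a small mass $\gamma$ from arm 3 to arm 2. If the budget constraint was tight, arm 1 has positive mass, and moving $O(\omega\gamma)$ from arm 1 to arm 2 restores feasibility. The objective gains at least $\gamma(\frac12M^{-1/2}-O(\omega M^{-1/4}))>0$, a contradiction.

Thus arm 3 is never pulled again, and arm 1 is pulled at most $B+M$ times. Against an even split between arms 1 and 3, the regret is at least $\frac12M^{3/2}-O(M)$. Bound (4) would give $O(M\log M)$.

## VIII. Conclusion

The regret bound for FedUCBwK follows from one scalar tail inequality and one telescoping sum. Each is used first to validate the confidence sets and then to bound the accumulated error. The resulting bound (3) is explicit and accounts for initialization. It also shows that the same rate holds with no budget margin.

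## Appendix

Both facts are classical. The first combines the arguments of Hoeffding [14] and Ville [15], and the second goes back to [4].

**Lemma 3.** *Let $y_1,\dots,y_N\in[-1,1]$ be martingale differences for some filtration, and let $z_1,\dots,z_N$ be predictable. With probability at least $1-\delta$, for all $k\le N$,*
$$\sum_{i\le k}(2z_iy_i-z_i^2)\le2\log(1/\delta).$$

*Proof.* Convexity gives $e^{zy}\le\cosh z+y\sinh z$ for $|y|\le1$, and $\cosh z\le e^{z^2/2}$. Hence $\exp\sum_{i\le k}(z_iy_i-z_i^2/2)$ is a nonnegative supermartingale starting at $1$. Stop it when it first exceeds $1/\delta$ and apply Markov's inequality. ∎

**Lemma 4.** *For all $k\le N$,*
$$\sum_{i\le k}h_i\le\log\det(V_k/\lambda)\le d\log(1+N/\lambda).$$

*Proof.* Since $V_{i-1}=V_i-x_ix_i^\top$, we have $\det V_{i-1}/\det V_i=1-h_i\le e^{-h_i}$. Multiply over $i\le k$, and use $V_k\preceq(\lambda+N)I$. ∎
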